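\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Closed-Form Constraints for Abstract Manifolds:\\ A Non-Compact Nash--Tognoli Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Nash--Tognoli theorem to all smooth manifolds, including those of infinite topological type, by admitting sines and exponentials in the constraints.

For every $n$ we construct one finite system of equations with one parameter. The equations are polynomials with integer coefficients in the variables and their sines, cosines and exponentials. Every smooth $n$-manifold is diffeomorphic to a nonsingular solution set of this system. Without exponentials, every manifold is obtained as a union of nonsingular components. An embedding, an objective function and a Riemannian metric can be approximated at the same time in the strong Whitney topology.

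We also determine when real coefficients can be avoided. A connected manifold is a nonsingular solution set of such equations with integer coefficients, and no parameter, if and only if it is diffeomorphic to a computable submanifold of a Euclidean space.

Thus no search space escapes closed-form constraints on account of its topology. The induced metric is a different matter: we exhibit a covering surface that is not bi-Lipschitz equivalent to any component of such a solution set.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns the description of the search space in an optimization problem
\[
\max_{p\in M} f(p),
\]
where $M$ is an abstract manifold. Constraint optimization requires $M$ to be written as the solution set of finitely many equations in a Euclidean space. Manifold optimization \cite{AMS} works with the local structure of $M$ instead. It is natural to ask whether the second approach reaches more search spaces than the first.

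For compact manifolds it does not. Nash \cite{Nash52} showed that a compact connected manifold is a nonsingular component of a real algebraic set, and Tognoli \cite{Tog} removed the other components. Recent refinements provide rational coefficients \cite{GS} and the optimal ambient dimension \cite{Ban}. Akbulut and King \cite{AK} found the exact reach of polynomial constraints: the nonsingular real algebraic sets are, up to diffeomorphism, the interiors of compact manifolds with boundary.

Fong and Ti\v{n}o \cite{FT} used this limitation to argue that manifold optimization is necessary. They optimize over Jacob's ladder, a surface of infinite genus, which is not algebraic by Milnor's bound \cite{Mil}. Every manifold does have analytic equations \cite{Whi}, but these involve infinitely many free coefficients and are not formulas that one could hand to a solver. This leaves the following question: \emph{which manifolds can be described by finitely many constraints in closed form?}

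We answer it for the class of constraints generated by polynomials, sines and exponentials. The terminology is fixed in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For every $n$ there is a finite system $E(\theta,x)=0$, where $\theta\in\RR$ and $x\in\RR^m$, with the following properties. Its equations are integer polynomials in the variables and their sines, cosines and exponentials.
\begin{enumerate}
\item Every smooth $n$-manifold is diffeomorphic, for some $\theta$, to the zero set of $E(\theta,\cdot)$, and this zero set is nonsingular.
\item For a connected $n$-manifold $M$, the following are equivalent:
\begin{enumerate}
\item $M$ occurs in this way for an integer $\theta$;
\item $M$ is diffeomorphic to a nonsingular zero set of some system of this kind without a parameter;
\item $M$ is diffeomorphic to a computable submanifold of a Euclidean space.
\end{enumerate}
\end{enumerate}
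There is also one system without exponentials that yields every $n$-manifold as a union of nonsingular components of a zero set, and every computable one for an integer $\theta$.
\end{theorem}

Item 1 is the non-compact analogue of Tognoli's theorem, and the last statement is the analogue of Nash's. Item 2 is a counterpart for manifolds of the theorem that Diophantine sets are the computably enumerable sets \cite{Mat}. Sines cannot be omitted (Proposition~\ref{prop:betti}). Nor can real parameters, since there are uncountably many surfaces.

The closest earlier work concerns approximation by universal formulas, which goes back to Boshernitzan \cite{Bos}. Laczkovich and Ruzsa \cite{LR} approximate functions on $\RR$ uniformly by elementary functions of bounded depth, under a growth condition on the derivative. Bournez and Pouly \cite{BP} allow arbitrary growth and error functions on $\RR$, using solutions of one differential equation. Yarotsky \cite{Yar} treats several variables on a cube. From this literature we take the scheme of rounding to a grid, reading stored values from a parameter, and patching shifted grids.

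To control a non-compact zero set, we need to approximate derivatives on all of $\RR^N$, with no growth condition and with an error that decays at any prescribed rate. Theorem~\ref{thm:approx} achieves this with one family of implicit functions. Diophantine representations are not directly of use here: they describe sets as projections, and their integer witnesses cannot vary along a connected solution set.

The paper is organized as follows.

In Section~\ref{sec:prelim}, we define systems of constraints and computable submanifolds.

In Section~\ref{sec:formulas}, we introduce a class of nested formulas and convert them into constraints.

In Section~\ref{sec:approx}, we prove the approximation theorem.

In Section~\ref{sec:manifolds}, we apply it to submanifolds and prove Theorem~\ref{thm:main}.

In Section~\ref{sec:limits}, we return to Jacob's ladder and describe a metric obstruction.

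Three proofs are deferred to the appendices.

\section{Preliminaries}\label{sec:prelim}

Manifolds are smooth, Hausdorff, second countable and without boundary. A \textbf{closed submanifold} is one that is closed as a subset; it need not be compact. A neighbourhood in the \textbf{strong $C^k$ topology} bounds the derivatives of order at most $k$ by an arbitrary positive continuous function. Matrices carry the Frobenius norm $|\cdot|$, and $\NN$ includes $0$.

\begin{definition}
A \textbf{sine system} on $\RR^m$ is a finite tuple $E$ of elements of $\ZZ[x_i,\sin x_i,\cos x_i:1\le i\le m]$. An \textbf{exponential-sine system} may also use the functions $e^{x_i}$. The real zero set is denoted by $Z(E)$. A \textbf{system with parameter} is a system on $\RR\times\RR^m$, and we write $E_\theta=E(\theta,\cdot)$.

A \textbf{nonsingular part} of $Z(E)$ of dimension $n$ is a closed $n$-dimensional submanifold $Y\subset\RR^m$, contained in $Z(E)$, along which $DE$ has rank $m-n$. The set $Z(E)$ is \textbf{nonsingular} if it is a nonsingular part of itself. The same terms apply to $E_\theta$.
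\end{definition}

By the implicit function theorem, a nonsingular part is open in $Z(E)$. It is therefore a union of connected components.

A real function is \textbf{computable} if an algorithm evaluates it to any requested accuracy from rational approximations of its argument \cite{Wei}.

\begin{definition}\label{def:comp}
A nonempty closed submanifold $M\subset\RR^N$ is \textbf{computable} if $\dist(\cdot,M)$ is computable and there is a computable sequence of positive rationals $\delta_j$ with the following property. On the set
\[
\{y:\ |y|<j,\ \dist(y,M)<\delta_j\},
\]
the nearest point $\pi_M(y)\in M$ is unique and depends smoothly on $y$, and $\pi_M$ and its derivatives are computable uniformly in $j$.
\end{definition}

In other words, a program can project nearby points onto $M$.

\section{Formulas and Their Systems of Constraints}\label{sec:formulas}

In this section we set up nested formulas, which are easier to estimate than systems. We treat two cases in parallel, the \textbf{exponential case} and the \textbf{sine case}. They differ in the function that supplies fast growth.

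\begin{definition}
A system $E(x,z)$ of $s$ equations on $\RR^a\times\RR^s$ \textbf{presents} a map $F$ on $\RR^a$ if there is an analytic map $\Psi:\RR^a\to\RR^s$, whose components include those of $F$, such that $E=0$ and $D_zE$ is invertible on the graph of $\Psi$. It presents $F$ \textbf{exactly} if it has no other zeros.
\end{definition}

We need an odd, increasing, analytic diffeomorphism $S:\RR\to\RR$ such that, for some $c>0$ and all $j$,
\begin{equation}\label{eq:S}
\log S(z)=cz+O(1)\quad(z\ge1),\qquad |S^{(j)}|\le C_j(1+|S|)^{C_j}.
\end{equation}
In the exponential case we take $S=\sinh$. In the sine case we use the next lemma. Let $p_1,p_2,\ldots=1,2,5,12,\ldots$ be the Pell numbers, that is, the positive integers $p$ with $|x^2-2p^2|=1$ for some $x\in\ZZ$.

\begin{lemma}\label{lem:pell}
There is a function $S$ as above that is presented by a sine system. Moreover, there are integers $j_0,j_1$ with $|S(j+j_0)-p_j|<1/4$ for all $j\ge j_1\ge1$.
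\end{lemma}

\begin{proof}
See \ref{app:pell}.
\end{proof}

\begin{definition}
A \textbf{formula} is a function on a Euclidean space built from the coordinates by addition, multiplication and the four functions
\[
\sin z,\qquad \arctan z,\qquad \frac1{1+z^2},\qquad S(z).
\]
The permitted constants are the rationals, $\pi$, $1/\pi$ and, in the exponential case, $\log2$. A tuple of formulas is also called a formula.
\end{definition}

Formulas are analytic everywhere. Let $S_h$ be the $h$-th iterate of $S$. By the chain rule, $S_h$ satisfies the second bound in \eqref{eq:S}, with constants depending on $h$. Induction on the construction of a formula $F$ gives the following \textbf{growth bound}: for every $j$ there is $h$ such that, for all large $W$,
\begin{equation}\label{eq:growth}
|\partial^\alpha F(x)|\le S_h(W)\qquad(|x|\le W,\ |\alpha|\le j).
\end{equation}

\begin{lemma}\label{lem:flat}
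In the sine case, every formula is presented by a sine system. In the exponential case, every formula is presented exactly by an exponential-sine system.
\end{lemma}

\begin{proof}
Introduce one variable for each subformula. The resulting Jacobian is block triangular, so it suffices to treat the basic operations.

Sums, products, sines, rational constants and reciprocals of nonvanishing quantities are presented exactly by their defining equations. The constant $\pi$ is a simple root of $\sin z=0$, and $\arctan x$ is a simple root of $\sin z-x\cos z=0$. Together with Lemma~\ref{lem:pell}, this settles the sine case.

In the exponential case, a strict inequality $Q>0$ can be imposed by a new variable $v$ and the equation $e^v=Q$. This equation has one simple solution if $Q>0$, and none otherwise. We select $\pi$ by $(z-3)(4-z)>0$ and $\arctan x$ by $\pi^2-4z^2>0$. Finally, $\log2$ and $\sinh x$ are given by $e^z=2$ and $2ze^x=(e^x)^2-1$.
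\end{proof}

\subsection{Rounding and Arithmetic}

Consider the formula
\[
r_\lambda(s)=s-\frac1\pi\arctan\frac{\lambda^2\sin\pi s\,\cos\pi s}{1+\lambda^2\cos^2\pi s}
\]
in the variables $\lambda$ and $s$. The subtraction rule for the tangent gives
\begin{equation}\label{eq:round}
r_\lambda(s)=j+\frac1\pi\arctan\frac{\tan\pi(s-j)}{1+\lambda^2}
\qquad(j\in\ZZ,\ |s-j|<\tfrac12).
\end{equation}
For large $\lambda$, it therefore approximates rounding to the nearest integer.

A function $\NN^a\to\NN$ is \textbf{Kalm\'ar elementary} if it can be computed in time bounded by a fixed iterate of the exponential function.

\begin{lemma}\label{lem:arith}
Every Kalm\'ar elementary function agrees on $\NN^a$, to within $1/4$, with a formula.
\end{lemma}

\begin{proof}
See \ref{app:arith}.
\end{proof}

\section{Approximation by a Single Family of Implicit Functions}\label{sec:approx}

In this section we construct one formula whose implicit functions are dense in the strong $C^k$ topology. There are three steps:
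\begin{enumerate}
\item In Section~\ref{sec:store}, we store a sequence of real numbers in the parameter.
\item In Section~\ref{sec:glue}, we use stored Taylor coefficients to approximate slowly varying maps.
\item In Section~\ref{sec:slow}, we reparametrize $\RR^N$ so that any given map varies slowly.
\end{enumerate}

\subsection{Storing a Sequence in the Parameter}\label{sec:store}

We call a family of reals $c(R,K)$, indexed by natural numbers, \textbf{quickly computable} if it can be computed to within $1/X$ in time polynomial in $R+K+X$.

\begin{lemma}\label{lem:store}
For every $d\ge1$ there is a formula $D(\theta,K)$ such that the following holds for all large integers $R$. Given reals $c_K$ with $|c_K|\le(R+K)^2$, there is $\theta\in[R,R+1]$ with
\begin{equation}\label{eq:store}
|D(\theta,K)-c_K|\le(R+K)^{-d}\qquad\text{for all }K\in\NN.
\end{equation}
If $c_K=c(R,K)$ is quickly computable, then $\theta=R$ satisfies \eqref{eq:store} for infinitely many $R$.
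\end{lemma}

\begin{proof}
Write $R$ as $2^e$ times an odd number. Let $a(R,K)\in\NN$ be the output of program number $e$ on input $(R,K)$ if it halts within $2^{R+K}$ steps, and $0$ otherwise. This function is Kalm\'ar elementary. Let $F$ be a formula given for it by Lemma~\ref{lem:arith}, and put
\[
B=1+(\theta+K)^{2d},\qquad D_0=\frac FB-B,\qquad L=S_h\big((\theta+2K)^2\big),
\]
\[
D=D_0+\sin(\pi\theta)\,L\sin(\theta L).
\]
The integer $h\ge2$ is fixed below.

\emph{Integer parameters.} Here $D=D_0$. If $c$ is quickly computable, some program $e$ computes a natural number within $1$ of $B(c+B)$ in time polynomial in $R+K$. If $R$ is $2^e$ times a large odd number, this program halts within $2^{R+K}$ steps for every $K$. Then $|D-c|\le2/B$, which gives \eqref{eq:store}.

\emph{Real parameters.} Let $L_K^-$ and $L_K^+$ be the values of $L$ at $\theta=R$ and $\theta=R+1$. By \eqref{eq:growth}, we can fix $h$ so that, for large $R$ and all $K$,
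\[
L_K^-\ge2\big(|D_0|+|\partial_\theta D_0|+(R+K)^{d+2}\big)\qquad\text{on }[R,R+1].
\]
The derivative bound for $S_h$ then gives $|\partial_\theta D|\le(L_K^+)^C$ on this interval, for a constant $C$. The arguments of $S_h$ in $L_{K+1}^-$ and $L_K^+$ differ by at least $2R$. Since $h\ge2$, the first bound in \eqref{eq:S} gives $L_{K+1}^-\ge(L_K^+)^{C+2}$ for large $R$.

We construct nested closed intervals $I_K$ of length $2\pi/L_K^-$, starting with any $I_0\subset[R+\frac14,R+\frac34]$. On $I_K$ the phase $\theta L$ increases by at least $2\pi$, and $\sin\pi\theta\ge\frac12$. Hence $D(\cdot,K)$ takes the value $c_K$ at some point of $I_K$. Choose $I_{K+1}\subset I_K$ containing this point. On $I_{K+1}$,
\[
|D(\cdot,K)-c_K|\le2\pi(L_K^+)^{-2}\le(R+K)^{-d}.
\]
The common point of the intervals is the required $\theta$.
\end{proof}

\subsection{Slowly Varying Maps}\label{sec:glue}

For $t\in\RR^N$, put $\omega=\omega(t)=(R^2+|t|^2)^{1/2}$. An estimate holds \textbf{in $C^k$} if it holds for all $t$-derivatives of order at most $k$.

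\begin{lemma}\label{lem:glue}
Let $N,q\ge1$ and $d>k\ge1$. There is a formula $\Phi:\RR\times\RR^N\to\RR^q$ such that the following holds for all large integers $R$. If $v\in C^{d+1}(\RR^N,\RR^q)$ satisfies
\begin{equation}\label{eq:slow}
|\partial^\alpha v|\le\omega^{1-|\alpha|}\qquad(|\alpha|\le d+1),
\end{equation}
then, for some $\theta\in[R,R+1]$,
\[
\Phi(\theta,\cdot)-v=O(\omega^{2k-d})\quad\text{in }C^k.
\]
The implied constant depends only on $N,q,k,d$.

Suppose in addition that $v=v_R$, and that its derivatives of order at most $d$ at $t\in\frac12\ZZ^N$ can be computed to within $1/X$ in time polynomial in $R+|t|+X$. Then $\theta=R$ works for infinitely many $R$.
\end{lemma}

\begin{proof}
\emph{Taylor polynomials.} Number the triples $(\sigma,\beta,l)$, where $\sigma\in\{0,\frac12\}^N$, $|\beta|\le d$ and $1\le l\le q$, by integers $i(\sigma,\beta,l)$. Choose an integer polynomial $K(\kappa,i)$ that maps $\ZZ^{N+1}$ injectively into $\NN$, with $K\ge|\kappa|_\infty$. One is obtained from the injection $j\mapsto j(2j+1)$ of $\ZZ$ into $\NN$ and the pairing $(a,b)\mapsto(a+b)^2+a$.

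Using Lemma~\ref{lem:store}, store $\partial^\beta v_l(\kappa+\sigma)/\beta!$ at the index $K(\kappa,i(\sigma,\beta,l))$, and store $0$ at all other indices. Let $Q_\sigma$ be the formula with components
\[
Q_{\sigma,l}(\theta,t,\xi)=\sum_{|\beta|\le d}D\big(\theta,K(\xi,i(\sigma,\beta,l))\big)\,(t-\sigma-\xi)^\beta,
\qquad\xi\in\RR^N.
\]
For $\kappa\in\ZZ^N$, call the cube $|t-\sigma-\kappa|_\infty\le\frac38$ a \textbf{$\sigma$-core}. On this cube, Taylor's theorem and \eqref{eq:store} give
\begin{equation}\label{eq:taylor}
Q_\sigma(\theta,t,\kappa)-v(t)=O(\omega^{-d})\quad\text{in }C^k.
\end{equation}

\emph{Locating the core.} Put $W=\theta^2+|t|^2$, so that $\omega^2\le W\le2\omega^2$. By \eqref{eq:growth}, the derivatives of $Q_\sigma$ of order at most $k+1$ are bounded by some $S_{h_0}(W)$ when $|\xi-t|_\infty\le2$. Define
\[
\lambda=S_{h_0+1}(W)^\gamma,\qquad
\rho_\sigma=\big(r_\lambda(t_j-\sigma_j)\big)_{j=1}^N,\qquad
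\Phi_\sigma=Q_\sigma(\theta,t,\rho_\sigma).
\]
The derivatives of $S_{h_0+1}(W)$ of order at most $k$ are bounded by a fixed power of $S_{h_0+1}(W)$. For a sufficiently large integer $\gamma$, it follows that $1/(1+\lambda^2)=O(1/S_{h_0+1}(W))$ in $C^k$. By \eqref{eq:round}, the same estimate holds for $\rho_\sigma-\kappa$ on the core with index $\kappa$. Since $S_{h_0}(W)/S_{h_0+1}(W)=O(\omega^{-d})$, equation \eqref{eq:taylor} gives
\begin{equation}\label{eq:core}
\Phi_\sigma-v=O(\omega^{-d})\quad\text{in $C^k$ on every $\sigma$-core.}
\end{equation}
On all of $\RR^N$, \eqref{eq:growth} and \eqref{eq:slow} give $\Phi_\sigma-v=O(S_{h_1}(W))$ in $C^k$, for some $h_1$.

\emph{Patching.} Let
\[
\Gamma(z)=\frac12+\frac1\pi\arctan\big(S_{h_1+2}(z)^{\gamma'}\big),
\]
where $\gamma'$ is odd. Then $\Gamma(z)+\Gamma(-z)=1$. If $\gamma'$ is large, the derivatives $\Gamma^{(j)}$ for $0\le j\le k$ are bounded on $\RR$, and $\Gamma^{(j)}(-z)=O(1/S_{h_1+2}(z))$ for $z\ge1$. Put
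\[
\chi_\sigma=\prod_{j=1}^N\Gamma\big(W\cos2\pi(t_j-\sigma_j)\big),\qquad
\Phi=\sum_\sigma\chi_\sigma\Phi_\sigma.
\]
The weights sum to $1$, so $\Phi-v=\sum_\sigma\chi_\sigma(\Phi_\sigma-v)$.

We have $\chi_\sigma=O(\omega^{2k})$ in $C^k$. On a $\sigma$-core, the term with index $\sigma$ is therefore $O(\omega^{2k-d})$ by \eqref{eq:core}. Outside the $\sigma$-cores, one of the cosines is below $-\frac12$. There the term is
\[
O\big(\omega^{2k}S_{h_1}(W)/S_{h_1+2}(W/2)\big)=O(\omega^{2k-d})\quad\text{in }C^k.
\]
This proves the first assertion. Under the additional hypothesis the stored numbers are quickly computable, so the second follows from Lemma~\ref{lem:store}.
\end{proof}

\subsection{Arbitrary Maps}\label{sec:slow}

By \eqref{eq:growth}, formulas cannot approximate maps of arbitrary growth. We avoid this restriction by approximating a slow parametrization of the graph.

\begin{theorem}\label{thm:approx}
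For all $N,q,k\ge1$ there is a formula $(G,V):\RR\times\RR^N\to\RR^N\times\RR^q$ with the following property. Let $u:\RR^N\to\RR^q$ be smooth, and let $\varepsilon:\RR^N\to(0,1]$ be continuous. Then, for some $\theta$, the map $G_\theta$ is a diffeomorphism of $\RR^N$, and $\tilde u=V_\theta\circ G_\theta^{-1}$ satisfies
\[
|\partial^\alpha(\tilde u-u)(y)|\le\varepsilon(y)\qquad(y\in\RR^N,\ |\alpha|\le k).
\]
If $u$, its derivatives and $\varepsilon$ are computable, then $\theta$ can be an integer.
\end{theorem}

\begin{proof}
Put $d=8k+4$, and let $(G,V)$ be the formula of Lemma~\ref{lem:glue} with $N+q$ components. The argument uses only that $u$ is of class $C^{d+1}$. Constants depend only on $N,q,k$.

\emph{A slow diffeomorphism.} Choose nondecreasing integers $H_j$ that bound $1/\varepsilon$ and the derivatives of $u$ of order at most $d+1$ on the ball $|y|\le j+3$. Choose $T_1=1$ and
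\begin{equation}\label{eq:T}
T_j\ge\max(2T_{j-1},\,H_jj^{d+1})\qquad(j\ge2).
\end{equation}
For a large integer $R$, define
\[
g(t)=\sum_{j\ge1}\frac{t}{\sqrt{R^2T_j^2+|t|^2}}.
\]
Let $J=J(t)$ be the largest $j$ with $RT_j\le|t|$, or $1$ if there is none. Then $RT_J\le\omega\le2RT_{J+1}$.

The derivative $\partial^\alpha$ of the $j$-th term is $O((R^2T_j^2+|t|^2)^{-|\alpha|/2})$. We estimate the first $J$ terms individually and the others by a geometric series, and obtain
\[
|g|\le J+2,\qquad |\partial^\alpha g|\le CJ\omega^{-|\alpha|}.
\]
The chain rule then gives $|\partial^\alpha(u\circ g)|\le CH_JJ^{d+1}\omega^{-|\alpha|}$ for $|\alpha|\le d+1$. By \eqref{eq:T}, if $R$ is large in terms of $H_1$, then $H_J\le\omega$ and $v=(g,u\circ g)$ satisfies \eqref{eq:slow}.

Each term of $g$ is a positive multiple of $t$, with norm tending to $1$. Hence $g$ is proper. Each term has a symmetric positive definite Jacobian, and the first term alone gives
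\begin{equation}\label{eq:mono}
\langle Dg\,\xi,\xi\rangle\ge R^2\omega^{-3}|\xi|^2.
\end{equation}

\emph{Inversion.} For large $R$, Lemma~\ref{lem:glue} provides $\theta$ such that $G_\theta-g$ and $V_\theta-u\circ g$ are at most $\omega^{2k+1-d}$ in $C^k$. By \eqref{eq:mono}, we have $\langle DG_\theta\,\xi,\xi\rangle\ge\omega^{-3}|\xi|^2$. Thus $G_\theta$ is strictly monotone, and so it is an injective local diffeomorphism. It is proper because $|G_\theta-g|\le1$. Hence it is a diffeomorphism of $\RR^N$.

The derivatives of $g$ and $G_\theta$ of orders $1,\dots,k$ are bounded. Both $g(t)$ and $y=G_\theta(t)$ lie in the ball of radius $J+3$, where the derivatives of $u$ are at most $\omega$. Consequently
\[
V_\theta-u\circ G_\theta=O(\omega^{2k+2-d})\quad\text{in }C^k.
\]
A derivative of $G_\theta^{-1}$ of order $j\ge1$ is a polynomial in the derivatives of $G_\theta$ and the entries of $(DG_\theta)^{-1}$, of degree at most $2j-1$ in the latter. For $j\le k$ it is therefore $O(\omega^{6j})$ at $y$. Since $\tilde u-u=(V_\theta-u\circ G_\theta)\circ G_\theta^{-1}$, we conclude that
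\[
|\partial^\alpha(\tilde u-u)(y)|\le C\omega^{8k+2-d}=C\omega^{-2}\le1/H_J\le\varepsilon(y).
\]

\emph{The computable case.} We first replace $u$, to within $\varepsilon/2$ in $C^k$, by
\[
\sum_{z\in\ZZ^N}\psi(y-z)P_z(y).
\]
Here $\psi$ is the tensor product B-spline of degree $d+2$, whose integer translates sum to $1$. The $P_z$ are polynomial maps with rational coefficients. They exist by the Weierstrass theorem and can be found by exhaustive search. We also replace $\varepsilon$ by $\varepsilon/2$.

The new $u$ is piecewise polynomial and of class $C^{d+1}$. Fix an algorithm that outputs, for $j=1,2,\dots$, its pieces on the ball of radius $j+3$, together with $H_j$. Let $s_j$ be the number of steps taken up to the end of stage $j$. For $j\ge2$, choose
\[
T_j=2^j(H_jj^{d+1}+s_j).
\]
All $T_j\le Y$ can be found by running the algorithm for $Y$ steps. The remaining terms contribute $O(\omega/Y)$ to $g$ and its derivatives.

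At a point $t$, the required pieces of $u$ are available after $s_J$ steps, and $s_J\le\omega$ unless $J=1$. Their derivatives of order at most $d$ have Lipschitz constant $O(\omega)$ on the ball in question. Taking $Y$ polynomial in $\omega$ and $X$, we can therefore compute the derivatives of $v$ to within $1/X$ in time polynomial in $R+|t|+X$. By Lemma~\ref{lem:glue}, we may take $\theta=R$ for arbitrarily large $R$.
\end{proof}

\section{Closed-Form Constraints for Abstract Manifolds}\label{sec:manifolds}

In this section we pass from maps to submanifolds. As in Nash's proof \cite{Nash52}, we approximate the normal projection and the normal displacement, and then correct the former to an exact projection.

\begin{theorem}\label{thm:sub}
Let $n<N$ and $k\ge1$. There is an exponential-sine system with parameter $E$ with the following property. Let $M\subset\RR^N$ be a closed $n$-dimensional submanifold, and let $\mathcal U$ be a strong $C^k$ neighbourhood of its inclusion. Then, for some $\theta$, the set $Z(E_\theta)$ is nonsingular, and the first $N$ coordinates map it diffeomorphically onto the image of an embedding in $\mathcal U$.

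There is also a sine system with the same property, with $Z(E_\theta)$ replaced by a nonsingular part of it. In both cases, if $M$ is computable and no neighbourhood is prescribed, then $\theta$ can be an integer.
\end{theorem}

\begin{proof}
\emph{The data.} Choose a smooth function $\delta:M\to(0,1]$ such that the points $p+\nu$, with $p\in M$, $\nu\perp T_pM$ and $|\nu|<4\delta(p)$, form a tubular neighbourhood. For $r<4$, let $U_r$ be the closed tube $|\nu|\le r\delta(p)$. Let $A_p$ be the orthogonal projection onto the normal space at $p$.

Fix a computable smooth function $\eta:\RR\to[0,1]$, with computable derivatives, that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. At $y=p+\nu$, put $\tau=|\nu|^2/\delta(p)^2$ and
\[
A=\eta(\tau)A_p,\qquad w=\eta(\tau)\nu,\qquad b=2\eta(9\tau)-1.
\]
Extending by $(0,0,-1)$ gives a smooth map $u=(A,w,b)$ on $\RR^N$, with $A$ symmetric. Let $\tilde u=(\tilde A,\tilde w,\tilde b)$ be the approximation given by Theorem~\ref{thm:approx}.

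For a symmetric matrix $B$ with no eigenvalue $\frac12$, let $\Pi(B)$ be its spectral projection for the eigenvalues above $\frac12$. It depends smoothly on $B$, and it is the orthogonal projection nearest to $B$. On $U_2$ we have $\Pi(A)w=w$. Put $F=\Pi(\tilde A)\tilde w-w$ there. For a sufficiently small function $\varepsilon$, we have $|\tilde b-b|<1$ everywhere, and
\begin{equation}\label{eq:close}
|\tilde A-A|<\tfrac18,\qquad |F|\le\tfrac12\delta(p),\qquad |DF|\le\tfrac12\qquad\text{on }U_2.
\end{equation}

\emph{The perturbed submanifold.} Define
\[
\tilde M=\{y:\ \tilde b(y)>0,\ \Pi(\tilde A(y))\,\tilde w(y)=0\}.
\]
The first condition forces $y\in U_1$. There $|\Pi(\tilde A)-A_p|<\frac14$, so $A_p$ is injective on the range of $\Pi(\tilde A)$. At $y=p+\nu$, the second condition is therefore equivalent to
\[
\nu=-A_pF(p+\nu).
\]
By \eqref{eq:close}, the right side is a contraction of the normal disc $|\nu|\le\delta(p)$. Its unique fixed point $\zeta(p)$ has norm at most $\delta(p)/2$, so $b=1$ and $\tilde b>0$ at $p+\zeta(p)$. By the implicit function theorem, $\zeta$ is smooth. Hence $\tilde M$ is the image of the closed embedding $p\mapsto p+\zeta(p)$.

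On a compact subset of $M$, the map $\zeta$ tends to $0$ in $C^k$ as $\tilde u$ tends to $u$ in $C^k$ on the corresponding part of $U_2$. Using a locally finite cover by compact sets, we can choose $\varepsilon$ so that the embedding lies in $\mathcal U$.

\emph{The system.} By Lemma~\ref{lem:flat}, take a system $E_0(\theta,t,z)$ that presents $(G,V)$. Denote by $z_G$ and $(z_A,z_w,z_b)$ the variables that carry the values of $G$ and $V$. Add variables $y\in\RR^N$, listed first, and a symmetric matrix $P$. Impose
\begin{equation}\label{eq:system}
E_0=0,\qquad y=z_G,\qquad P^2=P,\qquad Pz_A=z_AP,\qquad Pz_w=0.
\end{equation}
In the exponential case, add two more variables and the equations
\begin{equation}\label{eq:select}
e^{v_1}=z_b,\qquad e^{v_2}=1-16|P-z_A|^2.
\end{equation}
This system $E$ does not depend on $M$.

Each $y\in\tilde M$ gives a solution with $t=G_\theta^{-1}(y)$, $z=\Psi(\theta,t)$ and $P=\Pi(\tilde A(y))$. These solutions form a smooth graph $Y$ over $\tilde M$, so $Y$ is a closed submanifold.

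In the exponential case there are no other solutions. Indeed, exactness of $E_0$ gives $(z_A,z_w,z_b)=\tilde u(y)$. Equations \eqref{eq:select} give $\tilde b>0$ and $|P-\tilde A|<\frac14$. Diagonalizing $P$ and $\tilde A$ simultaneously shows that $P=\Pi(\tilde A)$. Hence $y\in\tilde M$.

\emph{The rank.} Consider a vector in the kernel of $DE_\theta$ at a point of $Y$. Its component $\dot y$ determines $\dot t$ and $\dot z$, because $D_zE_0$ and $DG_\theta$ are invertible.

It also determines $\dot P$. To see this, suppose that $\dot z=0$. The linearization of $P^2=P$ makes $\dot P$ off-diagonal with respect to the range and kernel of $P$. The linearized commutation relation says that this block intertwines the two diagonal blocks of $\tilde A$. Their spectra are disjoint, so $\dot P=0$.

It follows that $\dot P=D(\Pi\circ\tilde A)\dot y$, and that $\dot v_1,\dot v_2$ are determined as well. The last equation of \eqref{eq:system} now gives $D(w+F)\dot y=0$. By \eqref{eq:close}, the map $D(w+F)$ is injective on the normal space at $p$. So the kernel of $DE_\theta$ has dimension at most $n$. It contains the tangent space of $Y$, and therefore $Y$ is a nonsingular part.

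\emph{The computable case.} Take for $\delta$ the restriction of a positive smooth function on $\RR^N$, computable with its derivatives, such that $\delta\le1$ and $8\delta(p)\le\delta_j$ for all $j\le|p|+10$. Uniqueness of nearest points implies that the tube is embedded and that $\pi_M(p+\nu)=p$ on it \cite[Theorem 4.8]{Fed}.

Given $y$, choose $j$ with $|y|<j<|y|+2$. We can verify either that $\dist(y,M)>\delta_j/2$ or that $\dist(y,M)<\delta_j$. In the first case $y$ is outside the tube. In the second we compute $u$ from $p=\pi_M(y)$, $\nu=y-p$ and $A_p=I-D\pi_M(p)$. Thus $u$ and its derivatives are computable.

On $U_2$ we have $|F|\le C\varepsilon$ and $|DF|\le C\varepsilon(1+|Du|)$, with $C$ depending only on $N$. So a computable $\varepsilon$ ensures \eqref{eq:close}, and Theorem~\ref{thm:approx} gives an integer $\theta$.
\end{proof}

\begin{proposition}\label{prop:converse}
A nonempty, connected, nonsingular zero set of an exponential-sine system is a computable submanifold.
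\end{proposition}

\begin{proof}
See \ref{app:converse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $n$-manifold has a closed embedding in $\RR^{2n+1}$ \cite{Whi}, and hence in $\RR^{2n+2}$. We apply Theorem~\ref{thm:sub} with $N=2n+2$ and $k=1$. This proves the statements about real parameters. In item 2, (a) implies (b) by substituting the integer. The sine, cosine and exponential of $\theta$ cause no difficulty, since $\theta$ can be kept as a variable with a linear equation. Proposition~\ref{prop:converse} shows that (b) implies (c).

The remaining statements follow from Theorem~\ref{thm:sub} once a computable $M\subset\RR^{N'}$ is embedded computably in $\RR^{2n+2}$. Consider the map
\[
p\mapsto(\Lambda p,|p|^2),\qquad \Lambda:\RR^{N'}\to\RR^{2n+1}\text{ linear}.
\]
By Whitney's general position argument, the maps $\Lambda$ that annihilate no unit secant or unit tangent vector of $M$ over a given ball form an open dense set.

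Definition~\ref{def:comp} supplies computable nets of $M$, its tangent spaces and curvature bounds on each ball. Short secants are therefore within a known distance of tangent vectors. A positive lower bound for $|\Lambda\xi|$ on these directions can thus be certified by a finite computation on a slightly larger ball. Searching for nested rational boxes, one for each ball, gives a computable $\Lambda$ with computable positive lower bounds on every ball.

The resulting map is a closed embedding, and the last coordinate bounds $|p|$. The lower bounds and the curvature bounds give computable tube radii for its image. Nearest points are then found by a finite search followed by Newton's method. Hence the image is computable.
\end{proof}

\subsection{Consequences for Optimization Problems}

\begin{corollary}\label{cor:opt}
For all $n$ and $k$ there are $N$ and an exponential-sine system with parameter $E$ with the following property. Let $(M,g)$ be a Riemannian $n$-manifold, and let $f:M\to\RR$ be smooth. Then there are $\theta$ and a diffeomorphism $h$ from $M$ onto the nonsingular set $Z(E_\theta)$ such that
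\[
x_1\circ h\qquad\text{and}\qquad h^*(dx_2^2+\dots+dx_{N-1}^2)
\]
lie in any prescribed strong $C^k$ neighbourhoods of $f$ and $g$.
\end{corollary}

\begin{proof}
By \cite{Nash56}, there is an isometric embedding $\iota:M\to\RR^{N-2}$, with $N$ depending only on $n$. Let $\varrho:M\to\RR$ be smooth and proper. Apply Theorem~\ref{thm:sub}, with $k+1$ derivatives, to the closed embedding $(f,\iota,\varrho)$.
\end{proof}

Every smooth optimization problem on an $n$-manifold is thus, up to an arbitrarily small error, an instance of the single program
\[
\max x_1\quad\text{subject to}\quad E(\theta,x)=0.
\]

\begin{remark}
Many solvers require linearly independent constraint gradients. This forces a trivial normal bundle, so $M$ must be stably parallelizable. That is the only obstruction. If $M$ is stably parallelizable, its normal bundle in $\RR^{2n+2}$ is trivial. In the proof of Theorem~\ref{thm:sub}, express $w$ in a normal frame, drop $A$, $P$ and $v_2$, and impose $z_w=0$. The resulting system has exactly $m-n$ equations in $m$ unknowns.
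\end{remark}

\section{Jacob's Ladder and the Limits of Closed-Form Constraints}\label{sec:limits}

Jacob's ladder itself needs none of the above machinery. It is the regular level set
\[
(y^2+\cos x-1)^2+z^2=1\qquad\text{in }\RR^3.
\]
Indeed, $0$ and $2$ are regular values of $y^2+\cos x$. The surface is therefore the double of the region $0\le y^2+\cos x\le2$, which is a strip with a periodic row of holes.

In this section we give a search space for which an obstruction of the kind sought in \cite{FT} survives. It concerns the metric induced by \emph{all} the ambient coordinates, whereas Corollary~\ref{cor:opt} uses only some of them. The following bound is of a type going back to Khovanskii \cite{Kho}.

\begin{proposition}\label{prop:betti}
Let $Z\subset\RR^m$ be the zero set of an exponential-sine system, with real coefficients allowed. For integers $r\ge1$, the total mod $2$ Betti number of $Z\cap[-2\pi r,2\pi r]^m$ is $O(r^m)$. If the system contains no sines or cosines, the total Betti number of $Z$ is finite.
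\end{proposition}

\begin{proof}
The real field with the exponential function and restricted analytic functions is o-minimal \cite{DM}. The members of a definable family therefore have uniformly bounded Betti numbers \cite{vdD}. This proves the last statement.

Let $Q$ be a face of the cubical lattice with vertices $2\pi\ZZ^m$. By periodicity, the translates of the sets $Z\cap Q$ to $[0,2\pi]^m$ belong to one definable family. Cover $[-2\pi r,2\pi r]^m$ by its $(2r)^m$ lattice cubes. There are $O(r^m)$ subfamilies with nonempty intersection, and each intersection is a face. The Mayer--Vietoris spectral sequence, applied to a compatible triangulation, gives the bound.
\end{proof}

Let $\Sigma$ be a compact orientable Riemannian surface of genus $3$, with standard generators $a_i,b_i$ of its fundamental group. Map $a_1,a_2$ to the generators of the free group of rank $2$, and map the other generators to the identity. Let $X$ be the corresponding covering surface, with the lifted metric. It is a tree-shaped analogue of Jacob's ladder, and local computations on $X$ are the same as on $\Sigma$.

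\begin{corollary}\label{cor:tree}
There is no Lipschitz map $X\to\RR^m$ that is a homeomorphism onto a component of the zero set of an exponential-sine system.
\end{corollary}

\begin{proof}
The punctured torus carrying $a_3$ and $b_3$ has at least $3^r$ disjoint lifts within distance $O(r)$ of a base point. Their images would lie in a cube of side $O(r)$. The $2\cdot3^r$ lifted curves are independent in mod $2$ homology, because their intersection matrix is invertible. This contradicts Proposition~\ref{prop:betti}.
\end{proof}

A related growth obstruction, for embeddings with a uniformly thick tubular neighbourhood, appears in \cite{Pet}.

\section{Conclusion}

We have determined which search spaces admit constraints built from polynomials, sines and exponentials.

\begin{enumerate}
\item \textbf{Topology is no obstruction.} One system with one parameter produces every manifold of a given dimension. It also approximates any embedding and objective function (Theorem~\ref{thm:sub} and Corollary~\ref{cor:opt}).

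\item \textbf{Integer constraints correspond to programs.} Up to diffeomorphism, the connected nonsingular zero sets of integer systems are exactly the connected computable submanifolds (Theorem~\ref{thm:main}).

\item \textbf{The case for intrinsic methods is metric and numerical.} Our systems are large and extremely ill-conditioned, and we make no claim that they can be solved efficiently. Some distortion is unavoidable by Corollary~\ref{cor:tree}.
\end{enumerate}

One question remains open. Without exponentials we obtain every manifold as a union of components, and we do not know whether the other components can always be removed.

\appendix

\section{Proof of Lemma \ref{lem:pell}}\label{app:pell}

We construct a plane curve that winds once around the origin at each Pell number. Its winding angle grows logarithmically, and $S$ will be the inverse of a monotone correction of this angle. Put
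\[
f(y)=y^2\sin^2(\pi\sqrt2\,y),\qquad \rho(y)=y^8\sin^2\pi y,
\]
\[
a=f+\rho-2,\qquad b=\frac{\sin2\pi y}{(1+y^2)^6},\qquad w=-a+ib.
\]

\emph{Values at integers.} Let $p\ge1$ be an integer, and let $x$ be the integer nearest to $\sqrt2\,p$. Then
\[
|x-\sqrt2\,p|=\frac{|x^2-2p^2|}{x+\sqrt2\,p}.
\]
If $p$ is a Pell number, then $f(p)\le\pi^2/(1+\sqrt2)^2<1.7$. Otherwise $p\ge3$ and $|x-\sqrt2\,p|\ge2/(3p)$, so $f(p)\ge9\sin^2(2\pi/9)>3$.

\emph{Winding.} The number $w$ is real only when $2y\in\ZZ$. At these points, $a<0$ if $|y|$ is $0$, $\frac12$ or a Pell number, and $a>0$ otherwise. So $w$ never vanishes. Let $\varphi$ be its continuous argument with $\varphi(0)=0$. It is odd and analytic.

For $p\ge2$, the function $b$ is negative on $(p-\frac12,p)$ and positive on $(p,p+\frac12)$. Hence $\varphi$ increases by $2\pi$ across $[p-\frac12,p+\frac12]$ if $p$ is a Pell number, and by $0$ otherwise. Since $p_j\asymp(1+\sqrt2)^j$,
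\begin{equation}\label{eq:log}
\frac{\varphi(y)}{2\pi}=\frac{\log y}{\log(1+\sqrt2)}+O(1)\qquad(y\ge1).
\end{equation}

\emph{Derivatives.} We have $\varphi'=(ba'-ab')/(a^2+b^2)$. Let $y$ be large. If $|a|\ge0.1$, then $\varphi'=O(y^{-4})$.

Suppose that $|a|<0.1$, and write $y=p+s$ with $p\in\ZZ$ and $|s|\le\frac12$. Both $f$ and $\rho$ are below $2.1$, so $s=O(p^{-4})$ and $f(y)=f(p)+o(1)$. Thus $p$ is a Pell number and $\rho\ge0.2$. In particular $|s|\asymp p^{-4}$. Moreover $sa'=2\rho+o(1)$, and therefore
\[
ba'-ab'=2\pi p^{-12}\big(2\rho-a+o(1)\big)>0.
\]

In both cases $\varphi'\ge-Cy^{-4}$ and $|w|\ge y^{-16}/C$. For a sufficiently large integer $\mu$, the odd function
\[
\ell(y)=\frac{\varphi(y)}{2\pi}+\frac{2\mu}{\pi}\arctan y
\]
therefore satisfies $\ell'\ge1/(1+y^2)$ on $\RR$. Each of its derivatives is bounded by a power of $2+|y|$. By \eqref{eq:log} and the rule for derivatives of an inverse, $S=\ell^{-1}$ satisfies \eqref{eq:S}.

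For some integer $j_0$, the winding count gives $\ell(p_j\pm\frac14)=j+j_0\pm\frac12+o(1)$. Hence $|S(j+j_0)-p_j|<\frac14$ for large $j$.

\emph{Presentation.} The angle $\varphi$ solves $a\sin\varphi+b\cos\varphi=0$, and the derivative of the left side in $\varphi$ is $-|w|\ne0$. The quantities $\sqrt2$, $\pi$ and $\arctan y$ are simple roots of $z^2=2$, $\sin z=0$ and $\sin z=y\cos z$. Introducing a variable for each subexpression gives a sine system that presents $\ell$. Since $\ell'\ne0$, exchanging the input and output variables gives a presentation of $S$. \qed

\section{Proof of Lemma \ref{lem:arith}}\label{app:arith}

Call a function $\NN^a\to\NN$ \textbf{approximable} if it is within $1/4$ of a formula. By \cite{Maz,Mar}, every Kalm\'ar elementary function is a composition of projections, constants and the functions
\[
x+y,\qquad xy,\qquad \max(x-y,0),\qquad \lfloor x/y\rfloor,\qquad 2^x,
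\]
where $\lfloor x/0\rfloor=0$. It suffices to treat composition and the last three functions.

\emph{Composition.} Let $F$ approximate the outer function and $F_1,\dots,F_l$ the inner ones. Put $W=W_0+|x|^2$, with $W_0$ a large integer. By \eqref{eq:growth}, the gradient of $F$ near the inner values is bounded by some $S_h(W)$. Take $\lambda=S_{h+1}(W)$. By \eqref{eq:round}, $r_\lambda(F_i)$ is within $\lambda^{-2}$ of the $i$-th inner value. So $F(r_\lambda(F_1),\dots,r_\lambda(F_l))$ has error at most $1/3$. Applying $r_1$ reduces the error below $1/4$.

\emph{Truncated subtraction.} The formula $z(\frac12+\frac1\pi\arctan2z)$ is within $1/(2\pi)$ of $\max(z,0)$.

\emph{Division.} For $y\ge1$, the number $(x+\frac12)/y-\frac12$ is within $\frac12-\frac1{2y}$ of $\lfloor x/y\rfloor$. Replacing $1/y$ by $\Lambda^2y/(1+\Lambda^2y^2)$, where $\Lambda=2(x+1)$, changes this number by at most $\frac1{4y}$. By \eqref{eq:round}, applying $r_{2y}$ then gives an error below $1/4$. Thus $\lfloor x/(y+1)\rfloor$ is approximable. The function $\lfloor x/y\rfloor$ is obtained from it by multiplication and truncated subtraction. Remainders are approximable as well.

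\emph{Powers of two.} In the exponential case, $2^x=\sinh z+1+2\sinh^2(z/2)$ with $z=x\log2$.

In the sine case we use a congruence in the manner of Robinson \cite{Rob}. By Lemma~\ref{lem:pell}, the function $j\mapsto p_{j+j_1}$ is approximable. For $x\ge2$, put
\[
e=2(x+j_1),\qquad P=p_{2e}/p_e,\qquad U_i=p_{ie}/p_e.
\]
Since $e$ is even, $(U_i)$ is the integer sequence with $U_0=0$, $U_1=1$ and $U_{i+1}=PU_i-U_{i-1}$. Hence $T^x\equiv U_xT-U_{x-1}$ modulo $T^2-PT+1$ in $\ZZ[T]$. Setting $T=2$ gives
\[
2^x\equiv2U_x-U_{x-1}\pmod{2P-5}.
\]
As $2P-5>2^x$, the number $2^x$ is the remainder of the right side. So $2^{x+2}$ is approximable on $\NN$, and division by $4$ gives $2^x$. \qed

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

Let $Z=Z(E)\subset\RR^m$ have dimension $n$. We may assume that $n<m$. Let $\sigma(x)$ be the $(m-n)$-th largest singular value of $DE(x)$.

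\emph{Tube radii.} The function $|E|+\sigma$ is computable and positive everywhere. We can therefore compute a rational lower bound $\sigma_j>0$ for $\sigma$ on $Z\cap\{|x|\le j+2\}$. We can also compute a bound $C_j\ge1$ for $D^2E$ on that ball. For $x,x'\in Z$ in the ball, Taylor's theorem gives
\[
\dist(x'-x,T_xZ)\le C_j|x'-x|^2/\sigma_j.
\]
If $x$ and $x'$ are both nearest to $y$, then $|x'-x|^2=2\langle y-x,x'-x\rangle$ and $y-x\perp T_xZ$. Hence nearest points are unique when $|y|<j$ and
\[
\dist(y,Z)<\delta_j:=\min\big(1,\sigma_j/(4C_j)\big).
\]
The same inequality bounds the second fundamental form by $2C_j/\sigma_j$, so the projection is smooth there.

\emph{Charts.} Near a computable point of $Z$, select $m-n$ equations with a Jacobian minor of nearly maximal size. The quantitative implicit function theorem describes their solutions as a graph over a coordinate ball. Its radius has a positive lower bound computable from $j$. Newton's method computes the graph and its derivatives. The set $Z$ is open and closed in this graph, so it contains all of it.

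\emph{Distance and projection.} The set $Z$ contains a computable point, obtained by giving rational values to $n$ local coordinates. Starting there, repeatedly enumerate the points with rational coordinates in the charts found so far, and construct charts at those points. The chart radii are locally bounded below and $Z$ is connected. We therefore obtain a dense computable sequence in $Z$.

This sequence approximates $\dist(y,Z)$ from above. The distance is approximated from below by verifying that $|E|$ has a positive minimum on closed balls about $y$. So it is computable. In the tube, search the sequence for an almost nearest point. Newton's method in the chart at that point then computes $\pi_Z(y)$, and implicit differentiation computes its derivatives. \qed

\end{document}
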